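# A Direct Proof of Başar's Optimality Theorem for a Stochastic Control Problem with Active Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Başar (1988) showed that a linear policy is optimal among all Borel policies in a scalar, Gaussian, finite horizon control problem with active learning, provided that certain coupled recursions have a solution satisfying a positivity condition. We prove this theorem under the same hypothesis, with uniqueness, from one identity that writes the payoff of every policy as a constant minus a sum of squares. No auxiliary game and no prior solution over linear policies is needed. We also show that the hypothesis always holds for two stages and cannot be dropped for three. If it holds for infinitely many horizons, a linear policy is also optimal in the discounted infinite horizon problem.**

## I. Introduction

When a control influences what will be known later, estimation and control must in general be designed together. Proving optimality is then difficult even if a good candidate is at hand, because each nonlinear competitor generates its own nonlinear filter, which can rarely be computed.

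Başar [2] treated one problem of this kind. It comes from the monetary policy model of Cukierman and Meltzer [5], and its economic side is developed in [4]. His main result [2, Theorem 5.1] gives conditions under which a linear policy is optimal over the nonlinear class. The argument first solves the problem over linear and affine policies by dynamic programming. It then builds a nested family of zero-sum games, whose saddle points are assembled in a backward and a forward pass. The conclusion of [2] asks whether a more direct approach exists, and we know of no later proof. A related insider trading problem is studied in [6], within a class of linear strategies.

The purpose of this paper is to give a direct proof. We measure how far one step of the true filter, whatever it may be, departs from one linear step. By orthogonality, this discrepancy enters the payoff as a negative square, so it never has to be computed. The rest is the completion of squares familiar from linear-quadratic control [1]. The recursions, the one-stage algebra, and the linear step used for comparison all appear in the calculations of [2], and similar recursions occur in Kyle's model [8]. Our contribution is the exact identity (4.3), which replaces both the games and the preliminary optimization.

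Section II states the problem and the hypothesis. Section III shows that the hypothesis is automatic for two stages. Section IV contains the whole proof of the main theorem and depends only on Section II. Section V treats the need for the hypothesis and the infinite horizon case, and Section VI concludes. No result of [2] is used in the proofs.

## II. The Mathematical Model

Let $\beta,\rho\in(0,1)$, and consider

$$x_{n+1}=\rho x_n+c_n+v_n,\qquad y_n=u_n+w_n,\qquad u_n=\gamma_n(I_n,x_n), \tag{2.1}$$

where $I_n=(y_0,\dots,y_{n-1})$, the $c_n$ are constants, and the $\gamma_n$ are Borel maps. The variables $x_0\sim N(\bar x_0,\sigma_0)$, $v_n\sim N(0,\sigma_v)$, $w_n\sim N(0,\sigma_w)$ are independent, with variances $\sigma_0,\sigma_w>0$ and $\sigma_v\ge0$. The problem is to maximize

$$J_N=E\sum_{n=0}^N\beta^n\left[x_n\big(u_n-E[u_n|I_n]\big)-\tfrac12u_n^2\right].$$

Write $\hat x_n=E[x_n|I_n]$ and $e_n=x_n-\hat x_n$. Both are always computed *under the policy being considered*. Since $E\{x_nE[u_n|I_n]\}=E\{\hat x_nu_n\}$,

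$$2J_N=\sum_{n=0}^N\beta^nE[2e_nu_n-u_n^2]. \tag{2.2}$$

We take all controls to be square integrable. Any other policy gives $-\infty$ in (2.2), because $2eu-u^2\le 2e^2-u^2/2$ and $Ee_n^2\le\operatorname{var}x_n$.

The *linear policy* with gains $L_0,\dots,L_N$ is $u_n=L_ne_n$. With these gains we associate the numbers

$$K_n=\frac{\rho L_n\sigma_n}{L_n^2\sigma_n+\sigma_w},\qquad \sigma_{n+1}=\sigma_v+\frac{\rho^2\sigma_n\sigma_w}{L_n^2\sigma_n+\sigma_w}. \tag{2.3}$$

*Condition B:* There are gains $L_n$ and numbers $P_n$, with $P_{N+1}=0$, such that for $n=0,\dots,N$, with $K_n$ given by (2.3) and $D_n:=1-\beta P_{n+1}K_n^2$,

$$D_nL_n=1-\beta\rho P_{n+1}K_n,\qquad P_n=D_nL_n^2+\beta\rho^2P_{n+1}, \tag{2.4}$$

$$D_n>0. \tag{2.5}$$

At the last stage this gives $D_N=L_N=P_N=1$. Condition B is exactly the hypothesis (5.1)–(5.4) of [2, Theorem 5.1], where $P_n$ is written $\tilde p_n$.

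That theorem also identifies the gains with those of a dynamic program. Put $p_0=\sigma_0/\sigma_w$, $r=\sigma_v/\sigma_w$, and $f(p,\ell)=r+\rho^2p/(\ell^2p+1)$, and let

$$W_{N+1}=0,\qquad W_n(p)=\sup_{\ell\in\mathbb R}\left\{\left(\ell-\tfrac12\ell^2\right)p+\beta W_{n+1}(f(p,\ell))\right\}. \tag{2.6}$$

The gain $L_n^*$ of [2] is a maximizer in (2.6) at $p=p_n^*$, where $p_0^*=p_0$ and $p_{n+1}^*=f(p_n^*,L_n^*)$.

## III. The Two-Stage Version

For $N=1$, linear optimality is proved in [2, Theorem 3.1] under the restriction $L_0(1-L_0)p_0<1$. The remark following that theorem suggests that the conclusion may hold for all parameters. The restriction disappears if one solves for the filter gain instead of the control gain.

*Proposition 3.1:* For $N=1$, Condition B holds for all parameter values allowed in Section II, with a gain $L_0\in(0,1)$ satisfying

$$1-L_0=\frac{\beta\rho^2L_0p_0}{(L_0^2p_0+1)^2},\qquad L_0(1-L_0)p_0<1. \tag{3.1}$$

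*Proof:* Put $b=\beta\rho^2<1$ and $K_0=\rho k$, with $k\in[0,1]$. Then $D_0=1-bk^2>0$, and (2.4) prescribes $L_0=\ell(k):=(1-bk)/(1-bk^2)$. It remains to satisfy (2.3), that is,

$$k=\frac{\ell(k)p_0}{\ell(k)^2p_0+1}.$$

The right side is continuous and equals $p_0/(p_0+1)\in(0,1)$ at both $k=0$ and $k=1$. Hence there is a solution $k\in(0,1)$, and $\ell(k)\in(0,1)$. By (2.4), $1-L_0=\beta K_0(\rho-K_0L_0)$, which is the equation in (3.1). Multiplying it by $L_0p_0$ gives $L_0(1-L_0)p_0=bk^2<1$. □

## IV. Solution to the Finite Horizon Problem

For any policy and any numbers $K_n$, define the discrepancy

$$d_n:=\hat x_{n+1}-(\rho\hat x_n+c_n+K_ny_n). \tag{4.1}$$

By (2.1),

$$e_{n+1}+d_n=\rho e_n+v_n-K_ny_n=(\rho e_n-K_nu_n)+(v_n-K_nw_n). \tag{4.2}$$

The first lemma is the Kalman filter for this model. We include its proof for completeness.

*Lemma 4.1:* Under a linear policy with arbitrary gains $L_n$, and with $K_n,\sigma_n$ given by (2.3), we have $Ee_n^2=\sigma_n$ and $d_n=0$ for all $n$.

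*Proof:* Suppose that $(e_n,I_n)$ is jointly Gaussian and $Ee_n^2=\sigma_n$, as is the case for $n=0$. Then $\xi=\rho e_n+v_n-K_ny_n$ is centered and jointly Gaussian with $I_{n+1}$. It is uncorrelated with $I_n$, because $e_n,v_n,w_n$ are. Moreover,

$$E[\xi y_n]=\rho L_n\sigma_n-K_n(L_n^2\sigma_n+\sigma_w)=0.$$

Thus $\xi$ is independent of $I_{n+1}$, and conditioning (4.2) on $I_{n+1}$ gives $d_n=0$. So $e_{n+1}=\xi$, whose variance is $\rho^2\sigma_n+\sigma_v-K_n^2(L_n^2\sigma_n+\sigma_w)=\sigma_{n+1}$. □

*Lemma 4.2:* Let $K_n,L_n,P_n$ be any numbers satisfying (2.4), with $P_{N+1}=0$ and $D_n=1-\beta P_{n+1}K_n^2$. Then every policy satisfies

$$\boxed{\,2J_N=C-\sum_{n=0}^N\beta^n\Big\{D_n\,E(u_n-L_ne_n)^2+\beta P_{n+1}\,Ed_n^2\Big\}\,} \tag{4.3}$$

where $C:=P_0\sigma_0+\sum_{n=0}^{N}\beta^{n+1}P_{n+1}(\sigma_v+K_n^2\sigma_w)$ does not depend on the policy.

*Proof:* The error $e_{n+1}$ is orthogonal to $d_n$, which is a function of $I_{n+1}$. The noises $v_n,w_n$ are independent of $(e_n,u_n)$. Taking second moments in (4.2) therefore gives

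$$Ee_{n+1}^2+Ed_n^2=E(\rho e_n-K_nu_n)^2+\sigma_v+K_n^2\sigma_w. \tag{4.4}$$

Comparing coefficients and using (2.4), we have, for all real $e$ and $u$,

$$2eu-u^2=P_ne^2-\beta P_{n+1}(\rho e-K_nu)^2-D_n(u-L_ne)^2.$$

Evaluate this at $(e_n,u_n)$, take expectations, and substitute (4.4):

$$\begin{aligned}E[2e_nu_n-u_n^2]={}&P_nEe_n^2-\beta P_{n+1}Ee_{n+1}^2+\beta P_{n+1}(\sigma_v+K_n^2\sigma_w)\\&-D_nE(u_n-L_ne_n)^2-\beta P_{n+1}Ed_n^2.\end{aligned}$$

Multiply by $\beta^n$ and sum. The first two terms on the right telescope to $P_0\sigma_0$. □

The theorem of [2] can now be read off from (4.3).

*Theorem 4.1:* Let $N$ be finite and let Condition B hold. Then:

i) the policy $u_n=L_n(x_n-E[x_n|I_n])$ maximizes $J_N$ over all Borel policies, with value $C/2$, and it is the only maximizer up to almost sure equality;

ii) $L_n$ is the unique maximizer in (2.6) at $p=\sigma_n/\sigma_w$, so that $L_n=L_n^*$ for $n=0,\dots,N$.

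*Proof:* i) Since $D_n>0$, (2.4) gives $P_n\ge0$ for all $n$. Hence (4.3) yields $2J_N\le C$ for every policy. For the stated policy, all the squares in (4.3) vanish, by Lemma 4.1. Conversely, a maximizer must satisfy $u_n=L_ne_n$ almost surely for every $n$, and these equations determine $u_0,y_0,u_1,y_1,\dots$ in turn.

ii) By Lemma 4.1, the linear policy with gains $\ell_j$ has payoff $\sigma_w\sum_j\beta^j(\ell_j-\ell_j^2/2)p_j$, where $p_{j+1}=f(p_j,\ell_j)$. Write out the nested suprema in (2.6) at $p=\sigma_n/\sigma_w$. Up to a positive factor and an additive constant, the expression in braces is the supremum of $J_N$ over linear policies whose gains begin with $L_0,\dots,L_{n-1},\ell$. By (4.3), this supremum is at most

$$\tfrac12\left[C-\beta^nD_n\sigma_n(\ell-L_n)^2\right],$$

and by i) it equals $C/2$ at $\ell=L_n$. Since $D_n\sigma_n>0$, the claim follows. □

Together with Proposition 3.1, this gives [2, Theorem 3.1 and Corollary 3.1] without their restrictions.

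*Corollary 4.1:* For $N=1$ and all parameter values allowed in Section II, the unique optimal policy is $u_0=L_0(x_0-\bar x_0)$, $u_1=x_1-E[x_1|y_0]$, with $L_0$ as constructed in Proposition 3.1. □

## V. The Role of Condition B, and the Infinite Horizon Case

The proof of the main theorem is complete. This section gives some complements.

### A. The Role of Condition B

In view of Corollary 4.1, one might hope to remove the hypothesis for every horizon. The following result, proved in the Appendix, rules this out.

*Proposition 5.1:* Let $N=2$, $\rho^2=5/6$, $\beta=24/25$, $\sigma_0=12$, $\sigma_v=1/15$, $\sigma_w=1$, and $\bar x_0=c_n=0$. Then some deterministic Borel policy is strictly better than every linear policy.

*Remark 5.1:* Identity (4.3) also applies in cases where the saddle-point property fails, if the estimator's strategy is understood as a fixed function of the observations. For $N=2$, the outer game of [2] has kernel

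$$G=J_1+\tfrac12\beta^2E\big(x_2-\delta(y_0,y_1)\big)^2,$$

and the proposed minimizer is $\delta=\text{const}+\rho K_0y_0+K_1y_1$. Fix this $\delta$ and use $u_n=L_ne_n+m_n$ with constants $m_n$. The errors $e_n$ are unchanged, and $2G$ changes by

$$\beta^2(\rho K_0m_0+K_1m_1)^2-m_0^2-\beta m_1^2.$$

This is unbounded above when $\beta^2\rho^2K_0^2+\beta K_1^2>1$.

That inequality is compatible with Condition B. Take $\beta\rho^2=0.8$ and $K_0=K_1=0.9\rho$, so that its left side is $1.1664$. Then (2.4) gives $L_1=35/44$ and $L_0=290/371$, with $D_0,D_1>0$. Equations (2.3) hold with $\sigma_w=1$, $\sigma_n=0.9/[L_n(1-0.9L_n)]$ for $n=0,1$, and $\sigma_v=\sigma_1-0.9\rho^2/L_0>0$.

The calculation in [2] avoids this difficulty by letting the previous conditional mean inside $\delta$ vary with the policy. Definition (4.1) does so explicitly. □

### B. The Infinite Horizon Case

Write $V_N$ for the function $W_0$ of (2.6) when the horizon is $N$. Since $f(p,\ell)\le r+\rho^2p$, every trajectory starting at $p$ stays below $M(p):=p+r/(1-\rho^2)$. Hence $0\le V_N(p)\le M(p)/(2-2\beta)$. Appending a zero gain shows that $V_N$ is nondecreasing in $N$. Interchanging suprema, we find that its limit $W$ satisfies

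$$W(p)=\sup_\ell\left\{\left(\ell-\tfrac12\ell^2\right)p+\beta W(f(p,\ell))\right\}. \tag{5.1}$$

This supremum is attained. To see this, suppose that $W_{n+1}$ is nondecreasing and Lipschitz with constant $A=1/(2-2\beta\rho^2)$. Replacing $\ell$ by $\min(|\ell|,1)$ lowers neither term in (2.6), so we may take $\ell\in[0,1]$. As $0\le\partial f/\partial p\le\rho^2$, the function $W_n$ is again nondecreasing, with Lipschitz constant $\frac12+\beta\rho^2A=A$. Both properties pass to $W$, so (5.1) is a maximum of a continuous function over $[0,1]$. Let $L(p)$ be any maximizer.

*Theorem 5.1:* If Condition B holds for infinitely many $N$, then the policy

$$u_n=L(p_n)e_n,\qquad p_{n+1}=f(p_n,L(p_n)),$$

maximizes $J_\infty=\lim_NJ_N$ over all Borel policies, with value $\sigma_wW(p_0)$.

*Proof:* Under any policy, $E[e_nu_n-u_n^2/2]\le\frac12\operatorname{var}x_n\le\frac12\sigma_wM(p_0)$, so $J_\infty$ exists in $[-\infty,\infty)$. Theorem 4.1 gives $J_N\le\sigma_wV_N(p_0)$ for infinitely many $N$, whence $J_\infty\le\sigma_wW(p_0)$. For the stated policy, Lemma 4.1 and iteration of (5.1) give

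$$J_N=\sigma_w\left[W(p_0)-\beta^{N+1}W(p_{N+1})\right].$$

The last term tends to zero because $W(p_{N+1})$ is bounded. □

*Remark 5.2:* This is the feedback law of [2, Theorem 5.2]. That theorem also asserts that the gains settle at a stationary value, on the basis of convergence of the deterministic sequence $p_n$. We neither use nor prove that assertion. □

## VI. Conclusion

Under Condition B, the optimality and uniqueness of the linear policy follow from one orthogonality relation and one telescoping sum. Identity (4.3) also gives the exact loss of any other policy: one part comes from departing from the linear control law, and the other from making the filter depart from the linear update. The condition is automatic for two stages, but with three stages linear policies can fail to be optimal.

## Appendix

Here we prove Proposition 5.1. The idea is that the controller can gain by masking its action with added noise. This device is known from insider trading [7], and randomization by the maximizer also occurs in the zero-sum games of [3].

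We have $\beta\rho^2=4/5$. Equations (2.4) hold, for any $L_0$, with

$$(K_0,K_1,K_2)=(\rho,\tfrac12\rho,0),\qquad (L_1,L_2)=(\tfrac34,1),$$

$$(P_0,P_1,P_2)=(1,\tfrac54,1),\qquad (D_0,D_1,D_2)=(0,\tfrac45,1).$$

By Lemma 4.2, $2J_2\le C$, with equality exactly when

$$u_1=\tfrac34e_1,\qquad u_2=e_2,\qquad d_0=d_1=0. \tag{A.1}$$

*Linear policies fall short.* Suppose a linear policy with first gain $\ell$ satisfies (A.1). By Lemma 4.1, its own first two filter gains must be $\rho$ and $\rho/2$. By (2.3), the second forces $\sigma_1=16/15$, so that $12/(12\ell^2+1)=6/5$ and $\ell^2=3/4$. The first then forces $\ell=5/6$, a contradiction.

The payoff of a linear policy is continuous in the gain vector and tends to $-\infty$ at infinity, since $1/15\le\sigma_n\le12$. Its maximum is therefore attained and is strictly below $C/2$.

*Added noise achieves (A.1).* Let $z\sim N(0,0.08)$ be independent of $x_0$ and all the noises, and take

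$$u_0=0.9x_0+z,\qquad u_1=\tfrac34(x_1-\rho y_0),\qquad u_2=e_2. \tag{A.2}$$

Then $E[x_0y_0]=Ey_0^2=10.8$. Hence $\hat x_1=\rho y_0$, $d_0=0$, and $Ee_1^2=\rho^2(12-10.8)+1/15=16/15$. The induction step of Lemma 4.1 now gives $d_1=0$.

*Deterministic policies approach the bound.* In (A.2), replace $z$ by $z_m=\psi(\{mx_0\})$. Here $\{\cdot\}$ is the fractional part and $\psi$ is the quantile function of $z$, with $\psi(0):=0$. By the Riemann–Lebesgue lemma, $\{mx_0\}$ is asymptotically uniform and independent of $x_0$ as $m\to\infty$. Thus $(x_0,z_m)$ converges in law to $(x_0,z)$. The densities of $\{mx_0\}$ are uniformly bounded, so the $z_m$ have uniformly bounded fourth moments.

Because of the added Gaussian pair $(v_0,w_0)$, the densities of $(x_1,y_0)$ converge pointwise. By Scheffé's lemma, their laws converge in total variation. The same then holds for $(x_1,y_0,x_2,y_1)$, since $u_1$ is a fixed function of $(x_1,y_0)$. Now

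$$d_0=E[x_1-\rho y_0\,|\,I_1],\qquad d_1+\rho d_0=E[x_2-\rho^2y_0-K_1y_1\,|\,I_2].$$

Each has the form $E[\xi|I]$, with $\xi$ bounded in $L^4$ uniformly in $m$, and each vanishes under the limit law. Since

$$E\big|E[\xi|I]\big|=\sup_{|g|\le1}E[\xi g(I)],$$

convergence in total variation and the moment bound show that both tend to zero in $L^1$. Being bounded in $L^4$, they also tend to zero in $L^2$.

Finally, $u_1-\frac34e_1=\frac34d_0$ and $D_0=0$, so (4.3) gives $J_2\to C/2$. For large $m$, this deterministic policy beats every linear policy. □

## References

[1] K. J. Åström, *Introduction to Stochastic Control Theory*. New York: Academic, 1970.

[2] T. Başar, "Solutions to a class of nonstandard stochastic control problems with active learning," *IEEE Trans. Automat. Contr.*, vol. 33, no. 12, pp. 1122–1129, 1988.

[3] T. Başar, "Stochastic differential games and intricacy of information structures," in *Dynamic Games in Economics*. Berlin: Springer, 2014.

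[4] T. Başar and M. Salmon, "Credibility and the value of information transmission in a model of monetary policy and inflation," CEPR Discussion Paper 338, 1989.

[5] A. Cukierman and A. H. Meltzer, "A theory of ambiguity, credibility, and inflation under discretion and asymmetric information," *Econometrica*, vol. 54, no. 5, pp. 1099–1128, 1986.

[6] F. Gong and D. Zhou, "Insider trading in the market with rational expected price," arXiv:1012.2160, 2010.

[7] S. Huddart, J. S. Hughes, and C. B. Levine, "Public disclosure and dissimulation of insider trades," *Econometrica*, vol. 69, no. 3, pp. 665–681, 2001.

[8] A. S. Kyle, "Continuous auctions and insider trading," *Econometrica*, vol. 53, no. 6, pp. 1315–1335, 1985.
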